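\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathbf A}
\newcommand{\va}{\mathbf a}
\newcommand{\vc}{\mathbf c}
\newcommand{\ve}{\mathbf e}
\newcommand{\vh}{\mathbf h}
\newcommand{\vs}{\mathbf s}
\newcommand{\vt}{\mathbf t}
\newcommand{\vv}{\mathbf v}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\N}{\mathcal N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Dimension-Free Fuchs Condition for Recovery of Sparse Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
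Let a signal $\y=\A\x_0$ be built from some of the columns, or atoms, of a matrix $\A$. Plumbley showed that Basis Pursuit (BP) recovers $\x_0$ exactly when the Fuchs Condition holds: the active atoms are independent and there is a strictly feasible dual vector. This equivalence tolerates no error in the dual vector and gives no bound on stability. We prove a quantitative form of it for every matrix $\A$, when the support and signs of $\x_0$ are random. If an approximate dual vector usually exists when the density of nonzeros is $\rho'$, then at any density $\rho<\rho'$ recovery is usually exact and stable, provided the approximation error is small compared with $\rho'-\rho$. No rank condition is needed, and no constant depends on $\A$ or its size. In particular, recovery at density $\rho'$ forces a margin of $(\rho'-\rho)/(2-\rho')$ at density $\rho$. This value is best possible, and the accompanying probability bound is optimal up to an absolute constant. We also show that every dictionary of coherence $M$ has a phase transition of width $O(\sqrt M)$, and we extend the results to complex atoms, for which the Fuchs Condition is not necessary for individual signals.
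\end{abstract}

\begin{IEEEkeywords}
Sparse representations, Basis Pursuit (BP), Fuchs Condition, stability, phase transitions, polytopes.
\end{IEEEkeywords}

\section{Introduction}

Let $\y\in\reals^d$ be a signal and let $\va_1,\dots,\va_n$ be atoms, collected as the columns of a $d\times n$ matrix $\A$ with $n>d$. We assume neither normalization nor general position. Among the many representations $\y=\A\x$, \emph{Basis Pursuit} (BP) \cite{CDS} looks for a sparse one by solving
\begin{equation}
 \min_\x \|\x\|_1 \quad\text{such that}\quad \A\x=\y. \tag{P1}\label{eqn:P1}
\end{equation}
We call $\x_0$ \emph{$\ell_1$-unique-optimal} if it is the only solution of \eqref{eqn:P1} for $\y=\A\x_0$. This property depends only on the \emph{pattern} $\vs=\sign\x_0\in\{-1,0,1\}^n$, whose support we denote by $S$. Fuchs \cite{Fuchs} found a sufficient condition for it, and Plumbley \cite{Plumbley} proved that the condition is also necessary.

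\begin{theorem}[Fuchs Condition \cite{Fuchs,Plumbley}]\label{thm:fuchs}
The vector $\x_0$ is $\ell_1$-unique-optimal if and only if the atoms $\va_j$, $j\in S$, are linearly independent and some $\vc\in\reals^d$ satisfies
\begin{equation}
 \va_j^T\vc=s_j\quad(j\in S),\qquad |\va_j^T\vc|<1\quad(j\notin S).\label{eqn:fuchs}
\end{equation}
\end{theorem}

Later authors extended this equivalence to penalized problems \cite{ZYC} and polyhedral gauges \cite{Gilbert}, and found its replacement for general convex regularizers \cite{FNT,FNP}. Grasmair, Haltmeier and Scherzer \cite{GHS} showed that the same condition characterizes an error linear in the noise level. Their constant depends on the slack in \eqref{eqn:fuchs} and on the conditioning of the active atoms, and it can be arbitrarily large.

Two improvements of Theorem \ref{thm:fuchs} suggest themselves. We would like uniqueness to imply stability with a known constant. We would also like to prove uniqueness from the following \emph{relaxed Fuchs Condition with tolerance $\tau$}, which has no rank requirement, no equalities and no strict inequalities: some $\vc$ satisfies
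\begin{equation}
 |\va_j^T\vc-s_j|\le\tau\quad(j\in S),\qquad |\va_j^T\vc|\le1+\tau\quad(j\notin S).\label{eqn:relaxed}
\end{equation}
Both improvements fail for individual patterns (Section \ref{sec:plane}). We shall show that both hold for typical patterns, whatever the atoms are.

\subsection{Recovery of random patterns on general atom sets}

Write $\PP_\rho$ and $\EE_\rho$ for probability and expectation when the entries $s_j$ are independent, equal to $0$ with probability $1-\rho$ and to each of $\pm1$ with probability $\rho/2$. We call $\rho$ the \emph{density}.

Precise results on random patterns have concerned particular classes of matrices. For Gaussian atoms there is a sharp threshold in $\rho$ \cite{Donoho06,ALMT}, and the same threshold holds for broad classes of matrices with independent entries \cite{BLM,OT}. Xu and Tang \cite{XT} gave a scaling law for stability below the Gaussian threshold. A recent result covers many deterministic matrices; we quote its real case.

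\begin{theorem}[Chen \emph{et al.} {\cite[Theorem 1]{Chen}}]\label{thm:chen}
Let $\A$ have full row rank, with $d/n$ tending to a limit in $(0,1)$, and let the columns of $\A^T(\A\A^T)^{-1}\A-(d/n)\mathbf I$ have $\ell_4$ norm $O(n^{-1/4})$. Let $\x_0$ have a uniformly random pattern with $m$ nonzeros, where $m/n\to\rho\in(0,1)$. With probability tending to one, BP fails if $\rho$ is above the Gaussian threshold, while if $\rho$ is below it then
\begin{equation}
 \|\x_0+\vh\|_1\ge\|\x_0\|_1+\gamma\|\vh\|_1\quad\text{whenever }\A\vh=\mathbf 0,\label{eqn:growth}
\end{equation}
for some $\gamma>0$ independent of $n$.
\end{theorem}

We call the largest $\gamma$ in \eqref{eqn:growth} the \emph{margin} $\kappa(\vs)$. Our main result, Theorem \ref{thm:main}, makes no assumption on $\A$. For $0<\rho<\rho'\le1$ it includes the inequalities
\begin{align}
 \PP_\rho\Bigl(\kappa\le\frac{\rho'-\rho}{2-\rho'}\Bigr)
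   &\le\frac{24}{\rho'-\rho}\,\PP_{\rho'}\bigl(\x_0\text{ does not solve \eqref{eqn:P1}}\bigr),\label{eqn:case1}\\
 \PP_\rho(\text{the Fuchs Condition fails})
   &\le\frac{24}{\rho'-\rho}\,\PP_{\rho'}\Bigl(\text{\eqref{eqn:relaxed} fails for }\tau=\frac{\rho'-\rho}{2-\rho}\Bigr).\label{eqn:case2}
\end{align}
Neither the margin in \eqref{eqn:case1} nor the tolerance in \eqref{eqn:case2} can be increased. We shall also prove that small coherence alone forces a sharp threshold, although it does not force the Gaussian one \cite[Section III-D]{Chen}.

The idea of giving up density to gain slack is not new. The closest precedent is the `LP excess' lemma of Bazzi, Ghazi and Urbanke \cite[Theorem 8.1]{BGU}, which averages dual witnesses over extra bit flips in the LP decoding of an arbitrary binary linear code. For BP, such averaging gives slack off the support, but it does not control null vectors concentrated on the support. Chen \emph{et al.} \cite{Chen} control these by thinning a denser support, as one step in passing from an approximate dual vector to Theorem \ref{thm:chen}. What we add is the optimal trade-off for all matrices, a probability bound that remains useful as $\rho'\to\rho$, and the sharp threshold.

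Section \ref{sec:margin} relates the margin to the polar polytope, and Section \ref{sec:standard} proves two lemmas about the standard form of the problem. Section \ref{sec:main} contains the main theorem and examples showing that it is optimal. The remaining sections treat unit-norm dictionaries, complex atoms and a pursuit algorithm. All vectors are real except in Section \ref{sec:complex}.

\section{Polytopes and the recovery margin}\label{sec:margin}

The atoms determine a centrally symmetric polytope $P=\conv\{\pm\va_j\}$ and its polar $P^*=\{\vc\mid\|\A^T\vc\|_\infty\le1\}$. Recoverable patterns correspond to simplex faces of $P$ \cite{Donoho04}, and the vectors in \eqref{eqn:fuchs} fill the relative interior of the dual face of $P^*$ \cite{Plumbley}. Put
\[
 \N=\{\vh\mid\A\vh=\mathbf 0,\ \|\vh\|_1=1\},\qquad
 B(\vs)=\{\vv\mid v_j=s_j\ (j\in S),\ |v_j|\le1\ (j\notin S)\},
\]
and define the margin directly by
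\begin{equation}
 \kappa(\vs)=\min_{\vh\in\N}\bigl(\|\vh_{S^c}\|_1-\vs^T\vh\bigr)\in[-1,1].\label{eqn:kappa}
\end{equation}
Averaging over $\vh$ and $-\vh$ gives
\begin{equation}
 \|\vh_{S^c}\|_1\ge\kappa(\vs)\|\vh\|_1\quad\text{whenever }\A\vh=\mathbf 0.\label{eqn:rank}
\end{equation}
For $\kappa>0$ this is a quantitative form of the rank condition. The next lemma collects standard facts about sharp minima (compare \cite{FNT,RBA}).

\begin{lemma}\label{lem:margin}
Let $\sign\x_0=\vs$, $\kappa=\kappa(\vs)$, $\tau\ge0$ and $\gamma>0$.
\begin{enumerate}
\item The largest constant in \eqref{eqn:growth} is $\kappa$. So $\x_0$ solves \eqref{eqn:P1} if and only if $\kappa\ge0$, and does so uniquely if and only if $\kappa>0$.
\item Condition \eqref{eqn:relaxed} holds if and only if $\kappa\ge-\tau$.
\item We have $\kappa\ge\gamma$ if and only if, for every $\ve$ with $\|\ve\|_\infty\le\gamma$, some $\vc$ satisfies $\A^T\vc+\ve\in B(\vs)$. In this case \eqref{eqn:fuchs} has a solution with $|\va_j^T\vc|\le1-\gamma$ for $j\notin S$.
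\item If $\kappa\ge\gamma$, then for every $\x\in\reals^n$ and every solution $\hat\x$ of \eqref{eqn:P1} with $\y=\A\x$,
\begin{equation}
 \|\hat\x-\x\|_1\le(2/\gamma)\|\x-\x_0\|_1.\label{eqn:stable}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D(\vh)=\vs^T\vh+\|\vh_{S^c}\|_1=\max_{\vv\in B(\vs)}\vv^T\vh$. Since $\N=-\N$, we have $\kappa=\min_\N D$. Also $\|\x_0+\vh\|_1\ge\|\x_0\|_1+D(\vh)$, with equality for small $\vh$. This proves 1).

Let $Q$ be compact and convex. By separation, $\A^T\vc+\ve\in Q$ is solvable if and only if $\ve^T\vh\le\max_{\vv\in Q}\vv^T\vh$ for all $\vh\in\N$. Taking $Q=B(\vs)+[-\tau,\tau]^n$ and $\ve=\mathbf 0$ gives 2). Taking $Q=B(\vs)$ gives the equivalence in 3). For the rest of 3), shrink the free sides of $B(\vs)$ to $[-1+\gamma,1-\gamma]$; the maximum becomes $D(\vh)-\gamma\|\vh_{S^c}\|_1\ge0$.

For 4), put $\vh=\hat\x-\x$. Then
\[
 \|\x\|_1\ge\|\x+\vh\|_1\ge\|\x_0+\vh\|_1-\|\x-\x_0\|_1\ge\|\x\|_1+\gamma\|\vh\|_1-2\|\x-\x_0\|_1.\qedhere
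\]
\end{proof}

Geometrically, $P^*$ is an intersection of $n$ slabs. A positive margin measures how far the slabs may be translated before the dual face can disappear. A negative margin measures how far they must be translated to create it.

\subsection{An example in the plane}\label{sec:plane}

Take $\va_1=[t,t]^T$ with $t>0$, $\va_2=[1,0]^T$, $\va_3=[0,1]^T$ and $\vs=(1,0,0)$. The null space is spanned by $(1,-t,-t)$, so $\kappa=(2t-1)/(2t+1)$. For $t$ just above $1/2$, the atom $\va_1$ is barely a vertex of $P$, and the Fuchs Condition holds with an arbitrarily small margin. For $t$ just below $1/2$, the relaxed condition holds with an arbitrarily small tolerance, yet BP fails. Some patterns must therefore be excluded from any improvement of the kind we seek.

\section{Signed atoms and the standard form}\label{sec:standard}

As in \cite{Plumbley}, we pass to the $2n$ signed atoms, indexed by $J=\{1,\dots,n\}\times\{+1,-1\}$. Each $\vh\in\N$ defines weights $w_\vh(j,\sigma)=\max(\sigma h_j,0)$ on $J$, with total $1$. For any $T\subseteq J$ put
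\[
 u(T)=\min_{\vh\in\N}w_\vh(J\setminus T).
\]
We identify a pattern $\vs$ with the set $\{(j,s_j)\mid j\in S\}$. Then $w_\vh(J\setminus\vs)-w_\vh(\vs)=\|\vh_{S^c}\|_1-\vs^T\vh$, and hence
\[
 u(\vs)=\tfrac12\bigl(1+\kappa(\vs)\bigr).
\]
For each pattern $\vs$ fix a minimizing $\vh$, and denote its weights by $w^\vs$.

The function $u$ is nonincreasing. It is defined even when $T$ contains two opposite atoms, and so is not a pattern. Since every $w_\vh$ vanishes on at least one atom of each opposite pair,
\begin{equation}
 u\bigl(T\cup\{(j,+1),(j,-1)\}\bigr)=\min_{\sigma=\pm1}u\bigl(T\cup\{(j,\sigma)\}\bigr).\label{eqn:pair}
\end{equation}

\subsection{Adding signed atoms at random}

Adding nonzeros outside $S$ has little effect on a null vector concentrated on $S$. We therefore also add atoms opposite to those already present. The next lemma shows that the resulting sets are no worse than true patterns of a higher density. Its proof is a one-coordinate exchange, as in the contraction principle \cite[Theorem 4.12]{LT}. From now on we write
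\[
 0<\rho\le\rho'\le1,\qquad\eps=\rho'-\rho,\qquad p=\frac{\eps}{2-\rho}\le\frac12.
\]

\begin{lemma}\label{lem:add}
Let $\vs$ have law $\PP_\rho$, and let $R\subseteq J$ contain each signed atom with probability $p$, independently of the others and of $\vs$. For every nonincreasing function $\varphi$,
\[
 \EE\,\varphi\bigl(u(\vs\cup R)\bigr)\le\EE_{\rho'}\varphi(u).
\]
\end{lemma}

\begin{proof}
The intersections of $\vs\cup R$ with the $n$ opposite pairs are independent. Each signed atom is absent with probability $(1-\rho/2)(1-p)=1-\rho'/2$. Let $b$ be the probability that both atoms of a pair are present. The four states $\emptyset,+,-,\pm$ of a pair then have probabilities $1-\rho'+b$, $\rho'/2-b$, $\rho'/2-b$ and $b$. Setting $b=0$ gives their law under $\PP_{\rho'}$.

Make this change for one pair at a time. Condition on the other pairs, and write $f$ for $\varphi(u)$ as a function of the remaining state. By \eqref{eqn:pair}, $f(\pm)=\max\{f(+),f(-)\}$. So the expectation changes by
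\[
 b\,[f(+)+f(-)-f(\pm)-f(\emptyset)]=b\,[\min\{f(+),f(-)\}-f(\emptyset)]\ge0.\qedhere
\]
\end{proof}

Given $\vs$, the weights $w^\vs$ also show that
\begin{equation}
 u(\vs\cup R)\le u(\vs)-X,\qquad X=w^\vs(R\setminus\vs),\qquad\EE[X\mid\vs]=p\,u(\vs).\label{eqn:drift}
\end{equation}

\subsection{Counting heavy atoms}

When $p$ is small, $R$ will usually miss any one atom of large weight. We handle such atoms by counting. Fix a level $\alpha$. If $u(\vs)\ge\alpha$, call a signed atom $i\notin\vs$ \emph{heavy} if $w^\vs(i)>u(\vs)-\alpha$, and \emph{light} otherwise. Let $H(\vs)$ be the total $w^\vs$-weight of the heavy atoms. If $u(\vs)<\alpha$, put $H(\vs)=0$. The proof below uses the self-bounding property of a maximum of nonnegative sums \cite{BLMbook}.

\begin{lemma}\label{lem:heavy}
$\displaystyle \EE_\rho H\le\frac{2-\rho}{\rho}\,\PP_\rho(u<\alpha)$.
\end{lemma}

\begin{proof}
Let $i=(j,\sigma)$ be heavy for $\vs$, and let $\vt$ be the pattern obtained by changing $s_j$ to $\sigma$. Since $w^\vs(i)>0$, the opposite atom has weight zero. So whether $s_j=0$ or $s_j=-\sigma$,
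\[
 u(\vt)\le w^\vs(J\setminus\vt)=u(\vs)-w^\vs(i)<\alpha.
\]
Since $\vt\setminus\{i\}\subseteq\vs$, we also have $u(\vs)\le u(\vt\setminus\{i\})\le u(\vt)+w^\vt(i)$. Together these give $w^\vs(i)\le w^\vt(i)$.

A pair $(\vt,i)$ with $i\in\vt$ arises from at most two patterns $\vs$, whose probabilities add up to $\PP_\rho(\vt)(2-\rho)/\rho$. Therefore
\[
 \EE_\rho H\le\frac{2-\rho}{\rho}\sum_{\vt:\,u(\vt)<\alpha}\PP_\rho(\vt)\sum_{i\in\vt}w^\vt(i),
\]
and each inner sum is at most $1$.
\end{proof}

\section{The Dimension-Free Fuchs Condition}\label{sec:main}

By Lemma \ref{lem:margin}, the event $\kappa<-\tau$ is the failure of the relaxed Fuchs Condition. The event $\kappa>\gamma$ gives the full Fuchs Condition and, if $\gamma>0$, the stability bound \eqref{eqn:stable}. We can now compare them.

\begin{theorem}[Dimension-free Fuchs Condition]\label{thm:main}
Let $\A$ be any real $d\times n$ matrix with $n>d$. Suppose that $0<\rho\le\rho'\le1$, $\gamma,\tau\in[0,1)$ and $\eta\in[0,1]$ satisfy
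\begin{equation}
 \frac{\gamma+\tau}{1+\gamma}\le(1-\eta)\,\frac{\rho'-\rho}{2-\rho}.\label{eqn:hyp}
\end{equation}
Then
\begin{equation}
 (\rho'-\rho+\eta\rho)\;\PP_\rho(\kappa\le\gamma)\le24\;\PP_{\rho'}(\kappa<-\tau).\label{eqn:main}
\end{equation}
\end{theorem}

\begin{proof}
Put $\alpha=(1-\tau)/2$ and $\beta=(1+\gamma)/2$. The two events in \eqref{eqn:main} are $u\le\beta$ and $u<\alpha$, and \eqref{eqn:hyp} reads
\begin{equation}
 1-\alpha/\beta\le(1-\eta)p.\label{eqn:hyp2}
\end{equation}
The left side of \eqref{eqn:hyp} is at least $\tau$, so $\tau\le1/2$ and $\alpha\ge1/4$. Let
\[
 F=\PP_{\rho'}(u<\alpha),\qquad\pi(\vs)=\PP\bigl(u(\vs\cup R)<\alpha\mid\vs\bigr).
\]
We have $\pi(\vs)=1$ when $u(\vs)<\alpha$. With Lemma \ref{lem:add}, this gives
\begin{equation}
 \PP_\rho(u<\alpha)\le\EE_\rho\pi\le F.\label{eqn:F}
\end{equation}
We claim that every pattern with $u(\vs)\le\beta$ satisfies
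\begin{equation}
 \eps\le16\,\pi(\vs)\qquad\text{and}\qquad\eta\le4H(\vs)+2\pi(\vs).\label{eqn:claim}
\end{equation}
Both are clear if $u(\vs)<\alpha$. Otherwise fix $\vs$ and write $u=u(\vs)$, $w=w^\vs$ and $g=u-\alpha$. By \eqref{eqn:hyp2} and \eqref{eqn:drift},
\[
 0\le g\le(1-\eta)pu,\qquad\pi(\vs)\ge\PP(X>g).
\]

For the first claim we may assume $p>0$, and we use the fourth moment method \cite{Berger}. Write $W=X-pu=\sum_{i\notin\vs}w(i)(\xi_i-p)$, where the $\xi_i$ are independent Bernoulli variables of mean $p$. Put $\nu=p(1-p)\le1/4$ and $V=\EE W^2=\nu\sum_{i\notin\vs}w(i)^2>0$. Since $\EE(\xi_i-p)^4\le\nu$ and $3\nu^2\le\nu$, expanding gives $\EE W^4\le V^2/\nu$. As $\EE W=0$, the H\"older and Cauchy--Schwarz inequalities give
\[
 \nu V\le\frac{V^3}{\EE W^4}\le(\EE|W|)^2=4\bigl(\EE\max(W,0)\bigr)^2\le4V\,\PP(W>0).
\]
Hence $\pi(\vs)\ge\PP(W>0)\ge\nu/4$. Finally $\nu=\eps(2-\rho')/(2-\rho)^2\ge\eps/4$.

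For the second claim, if $p=0$ then $g=0$, so $H(\vs)=u\ge1/4$. If $p>0$, let $Y\le X$ be the weight of the light atoms in $R$. Its mean is $\mu=p(u-H(\vs))$. Reveal the light atoms in a fixed order. If the running total ever exceeds $g$, it first does so by at most $g$, and the atoms not yet revealed then add at most $\mu$ on average. Thus
\[
 \eta pu-pH(\vs)\le\mu-g\le\EE\max(Y-g,0)\le(g+\mu)\,\PP(Y>g)\le2pu\,\pi(\vs).
\]
Dividing by $pu$ and using $u\ge1/4$ completes the proof of \eqref{eqn:claim}.

Now take expectations in \eqref{eqn:claim} over the event $u\le\beta$. By \eqref{eqn:F} and Lemma \ref{lem:heavy},
\[
 \eps\,\PP_\rho(u\le\beta)\le16F,\qquad
 \eta\rho\,\PP_\rho(u\le\beta)\le\bigl(4(2-\rho)+2\rho\bigr)F\le8F.
\]
Adding these proves \eqref{eqn:main}.
\end{proof}

With $\eta=0$, the choices $\tau=0$ and $\gamma=0$ give \eqref{eqn:case1} and \eqref{eqn:case2}. With $\eta=1$ we need not change the density at all:
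\[
 \PP_\rho(\x_0\text{ is not $\ell_1$-unique-optimal})\le\frac{24}{\rho}\,\PP_\rho\bigl(\x_0\text{ does not solve \eqref{eqn:P1}}\bigr).
\]
So the rank and strictness requirements of Theorem \ref{thm:fuchs} affect the failure probability by a factor independent of $\A$. For large systems we obtain the following stronger equivalence.

\begin{corollary}\label{cor:equiv}
For any sequence of matrices with $n\to\infty$ and any $\rho_0\in(0,1]$, the following are equivalent, where $\rho$ ranges over $(0,\rho_0)$.
\begin{enumerate}
\item For all $\rho$ and all $\tau>0$, condition \eqref{eqn:relaxed} holds with $\PP_\rho$-probability tending to one.
\item For all $\rho$, the vector $\x_0$ is $\ell_1$-unique-optimal with $\PP_\rho$-probability tending to one.
\item For all $\rho$ and all $0\le\gamma<(\rho_0-\rho)/(2-\rho_0)$, we have $\PP_\rho(\kappa>\gamma)\to1$.
\end{enumerate}
Each statement is unchanged if $\PP_\rho$ is replaced by the uniform law on patterns with $\lfloor\rho n\rfloor$ nonzeros. The matrices may be random, if they are independent of the pattern.
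\end{corollary}

\begin{proof}
Lemma \ref{lem:margin} shows that 3) implies 2) and that 2) implies 1). Given $\rho$ and $\gamma$ as in 3), inequality \eqref{eqn:hyp} holds with $\eta=0$ for some $\rho'\in(\rho,\rho_0)$ and some $\tau>0$. So 1) implies 3). The change of law follows from the law of large numbers, since adding nonzeros cannot increase $\kappa$ and the upper bounds on $\rho$ and $\gamma$ are strict. For random matrices, average \eqref{eqn:main} over $\A$.
\end{proof}

For example, the constant in Theorem \ref{thm:chen} may be any $\gamma<(\rho_0-\rho)/(2-\rho_0)$, where $\rho_0$ is the Gaussian threshold.

\subsection{Optimality of the margin and tolerance}\label{sec:opt1}

We specify our examples by their null spaces. Let $\rho'<1$, and suppose that $\gamma,\tau\in[0,1)$ violate \eqref{eqn:hyp} even for $\eta=0$. With $\alpha$ and $\beta$ as above, this means that $\alpha/\beta<(2-\rho')/(2-\rho)$. We can then choose $z\in(0,1)$ with
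\[
 z(1-\rho'/2)>\alpha,\qquad z(1-\rho/2)<\beta.
\]
Let the null space be spanned by $L$ disjointly supported copies of the vector $(1-z,z/N,\dots,z/N)\in\reals^{N+1}$. Every $w_\vh$ is a convex combination of the weights of these vectors and their negatives, so $u$ is a minimum over these $2L$ vectors.

Let $N\to\infty$ at a fixed density $r$. By the law of large numbers, $u\ge z(1-r/2)+o(1)$ in probability, with equality if $S$ contains one of the $L$ large coordinates. Therefore
\[
 \PP_{\rho'}(\kappa<-\tau)\to0,\qquad\liminf\PP_\rho(\kappa\le\gamma)\ge1-(1-\rho)^L.
\]
The last bound approaches $1$ for large $L$. So the range of $\gamma$ and $\tau$ in Theorem \ref{thm:main} cannot be enlarged.

\subsection{Optimality of the probability bound}

Let $\rho'/2\le\rho<\rho'\le1/2$, $\eta\in[0,1]$ and $\tau=0$, and let $\gamma$ give equality in \eqref{eqn:hyp}. We show that, for every such choice, \eqref{eqn:main} becomes false if $24$ is replaced by $1/24$. Put $\Delta=\eps+\eta\rho$ and $K=\lfloor\rho/(4\Delta)\rfloor$.

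If $K\le2$ then $\Delta>\rho/12$, and we take two equal atoms, $\A=[1,1]$. Here $\PP_\rho(\kappa\le0)\ge\rho$ and $\PP_{\rho'}(\kappa<0)=\rho'^2/2\le2\rho^2$, as required.

If $K\ge3$, let the null space be spanned by one vector with $K$ entries $(1-z)/K$ and $N$ entries $z/N$. At density $r$, as $N\to\infty$,
\[
 u=z(1-r/2)+(1-z)\,l/K+o(1),\qquad l=\min_{\sigma=\pm1}\#\{j\le K\mid s_j\ne\sigma\}.
\]
Write $u_r$ for the limiting value when $l=1$. First choose $z$ so that $u_{\rho'}=1/2$. This gives $1-z=(1-\rho')/(2-\rho'-2/K)\in(1/3,1)$. Since $\eta\le1/(4K)$,
\[
 \bigl(1-(1-\eta)p\bigr)u_\rho=\tfrac12-p(1-z)/K+\eta p\,u_\rho<\tfrac12,
\]
so $u_\rho<\beta$. Now increase $z$ slightly, so that $u_{\rho'}>1/2$ and still $u_\rho<\beta$. Then
\[
 \limsup\PP_{\rho'}(\kappa<0)\le2(\rho'/2)^K,\qquad
 \liminf\PP_\rho(\kappa\le\gamma)\ge K(1-\rho/2)(\rho/2)^{K-1}.
\]
We have $(\rho/\rho')^K\ge1-K\eps/\rho'\ge3/4$ and $K\Delta/\rho\ge3/16$. So $\Delta$ times the ratio of the second bound to the first is
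\[
 (K\Delta/\rho)(1-\rho/2)(\rho/\rho')^K\ge27/256>1/24.
\]

\section{Unit-norm dictionaries}\label{sec:unit}

The preceding examples use null vectors with some large entries. Let $\theta=\max_{\vh\in\N}\|\vh\|_\infty$. For unit-norm atoms with coherence $M=\max_{i\ne j}|\va_i^T\va_j|$, the equation $\va_j^T\A\vh=0$ gives $|h_j|\le M(1-|h_j|)$, and so $\theta\le M$.

We show that small $\theta$ forces a sharp threshold, much as large minimum distance does for maximum likelihood decoding \cite{TZ}. We use a version, for two different measures, of Maurey's infimum convolution argument \cite{Maurey}.

\begin{lemma}\label{lem:product}
Let $\lambda=\log(\rho'/\rho)$. If bounded functions $f$ and $g$ satisfy
\[
 f(\vs)+g(\vt)\le\lambda\,\#\{j\mid s_j\ne0,\ s_j\ne t_j\}
\]
for all patterns $\vs$ and $\vt$, then $\EE_\rho e^f\;\EE_{\rho'}e^g\le1$.
\end{lemma}

\begin{proof}
For $n=1$, shift $f$ and $g$ by opposite constants so that $\sup g=0$. Then $f(0)\le0$. For a nonzero value $\omega$ put $b(\omega)=\min\{\lambda,-g(\omega)\}\in[0,\lambda]$, so that $f(\omega)\le b(\omega)$ and $g(\omega)\le-b(\omega)$. Let $z=\rho'\,\EE(1-e^{-b(\omega)})$, with $\omega$ uniform on the nonzero values. Then $\EE_{\rho'}e^g\le1-z$. Since $\rho(e^b-1)\le\rho'(1-e^{-b})$ for $0\le b\le\lambda$, we also have $\EE_\rho e^f\le1+z$. The product is at most $1$.

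For $n>1$, put $f_1(s_1)=\log\EE_\rho[e^f\mid s_1]$ and $g_1(t_1)=\log\EE_{\rho'}[e^g\mid t_1]$. The case $n-1$, applied after subtracting the term $j=1$ of the count from $f$, shows that $f_1$ and $g_1$ satisfy the hypothesis for one coordinate. The case $n=1$ completes the induction.
\end{proof}

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Under the hypotheses of Theorem \ref{thm:main},
\[
 \PP_\rho(\kappa\le\gamma)\;\PP_{\rho'}(\kappa\ge-\tau)\le\exp\Bigl(-\frac{\eta^2(\rho'-\rho)^2}{16\,\theta\rho'}\Bigr).
\]
\end{theorem}

\begin{proof}
Keep $\alpha$ and $\beta$ as before. Put $r=\rho'-\eta\eps/2$ and $k=\theta^{-1}\log(\rho'/r)\ge\eta\eps/(2\theta\rho')$. For any two patterns,
\[
 u(\vt)-u(\vs)\le w^\vs(\vs\setminus\vt)\le\theta\,\#\{j\mid s_j\ne0,\ s_j\ne t_j\}.
\]
Lemma \ref{lem:product}, for the densities $r$ and $\rho'$, gives $\EE_re^{-ku}\,\EE_{\rho'}e^{ku}\le1$.

Next apply Lemma \ref{lem:add} for the densities $\rho$ and $r$, so that atoms are added with probability $(1-\eta/2)p$. Put $q=1-(1-\eta/2)p$. By \eqref{eqn:drift} and Jensen's inequality,
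\[
 \EE_re^{-ku}\ge\EE_\rho e^{-kqu}\ge e^{-kq\beta}\,\PP_\rho(u\le\beta).
\]
Also $\EE_{\rho'}e^{ku}\ge e^{k\alpha}\,\PP_{\rho'}(u\ge\alpha)$. The product of the two probabilities is therefore at most $e^{-k(\alpha-q\beta)}$. By \eqref{eqn:hyp2}, $\alpha-q\beta\ge\beta\eta p/2\ge\eta\eps/8$.
\end{proof}

The probability $\PP_\rho(\kappa\le0)$ moves continuously from $0$ at $\rho=0$ to $1$ at $\rho=1$. Let $\rho_*$ be a density at which it equals $1/2$.

\begin{corollary}\label{cor:threshold}
For every unit-norm dictionary of coherence $M$ and every $\delta>0$,
\begin{align*}
 \PP_\rho\Bigl(\kappa\le\frac{\rho_*-\delta-\rho}{2-\rho_*+\delta}\Bigr)&\le2e^{-\delta^2/(16M\rho_*)}&&(0<\rho\le\rho_*-\delta),\\
 \PP_\rho\Bigl(\kappa\ge-\frac{\rho-\rho_*-\delta}{2-\rho_*}\Bigr)&\le2e^{-\delta^2/(16M\rho)}&&(\rho_*+\delta\le\rho\le1).
\end{align*}
If $f_m$ is the fraction of patterns with $m$ nonzeros that satisfy the Fuchs Condition, then
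\[
 (1-f_m)\,f_{m'}\le4\exp\Bigl(-\frac{(m'-m)^2}{16Mnm'}\Bigr)\qquad(1\le m<m'\le n).
\]
\end{corollary}

\begin{proof}
For the first two bounds apply Theorem \ref{thm:sharp} with one density equal to $\rho_*$ and $\eta=\delta/|\rho-\rho_*|$, taking $\tau=0$ and $\gamma=0$ respectively. For the last, note that $f_m$ is nonincreasing in $m$, and that a binomial distribution with integer mean has that mean as a median \cite{JS}. Thus $\PP_{m/n}(\kappa\le0)\ge(1-f_m)/2$ and $\PP_{m'/n}(\kappa\ge0)\ge f_{m'}/2$. Now take $\eta=1$ and $\gamma=\tau=0$.
\end{proof}

So BP passes from stable recovery to failure within a window of width $O(\sqrt{M\rho_*}+M)$. The dictionary need not be random or a tight frame. The window is small relative to $\rho_*$ when $M\ll\rho_*$.

\subsection{Width of the transition}

In terms of $\theta$, the width $\sqrt{\theta\rho_*}$ cannot be improved. Fix integers $K>k\ge0$ and put $\rho_0=(K-k)/(2K)$. Take disjoint sets of coordinates $C$ and $C'$, of sizes $K$ and $L$. For every pattern $\vt$ on $C\cup C'$ with at most $k$ nonzeros in $C'$, add a separate block of $N\ge K$ coordinates. Let $\vh^\vt$ equal $\vt$ on $C\cup C'$, equal $K/N$ on its own block, and vanish elsewhere. Let these vectors span the null space.

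If $\vh=\sum_\vt\lambda_\vt\vh^\vt$ with $\sum_\vt|\lambda_\vt|=1$, then $\|\vh\|_\infty\le1$ and $\|\vh\|_1\ge K$. Hence $\theta\le1/K$. At density $r$, as $N\to\infty$, the added blocks contribute $K(1-r)+o(1)$ to $\|\vh_{S^c}\|_1-\vs^T\vh$, in probability and uniformly in the $\lambda_\vt$. The coordinates in $C\cup C'$ contribute at least $-|S\cap C|-k$. This value is attained by a single $\vh^\vt$ whenever $|S\cap C'|\ge k$.

Let $N\to\infty$ and then $L\to\infty$. Outside an event of vanishing probability, BP succeeds if $|S\cap C|<K(2\rho_0-r)$ and fails if $|S\cap C|>K(2\rho_0-r)$. The count $|S\cap C|$ is binomial with parameters $K$ and $r$. If $K\rho_0$ is large, the central limit theorem shows that both outcomes have probability bounded away from zero throughout $|r-\rho_0|\le\sqrt{\rho_0/K}$.

\section{Complex atom sets}\label{sec:complex}

Let each coefficient $x_j$ now lie in $\reals^L$, with Euclidean norm $|x_j|$. Put $\|\x\|_1=\sum_j|x_j|$, and let $\A$ be any real-linear map with a nonzero null space. This covers group sparsity, and $L=2$ covers complex atoms. Under $\PP_\rho$ the nonzero entries $s_j=x_j/|x_j|$ are uniform on the unit sphere. We define $\N$, $\kappa$ and $\theta$ as before.

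Lemmas \ref{lem:margin} and \ref{lem:product} carry over with the same proofs, with one exception. The function $D$ is now only a directional derivative, so uniqueness need not imply $\kappa>0$. The Fuchs Condition does imply $\kappa>0$, since with $\vv=\A^T\vc$ it gives $D(\vh)=\sum_{j\notin S}(|h_j|-\langle v_j,h_j\rangle)>0$ on $\N$.

As is known \cite[Chapter 4]{FR}, the necessity in Theorem \ref{thm:fuchs} fails here. For instance, let the null space be the complex span of $(1+\mathrm i,1-\mathrm i,2)$ and let $\x_0=(1,1,0)$. At $z$ times this vector, $D=2\operatorname{Re}z+2|z|$. For $z\ne0$ this vanishes only when $z$ is real and negative, and the norm still increases strictly in that direction. So $\x_0$ is $\ell_1$-unique-optimal with $\kappa=0$. For typical patterns, however, necessity is restored.

\begin{theorem}\label{thm:complex}
Let $c_L=\EE|\omega_1|$ for $\omega$ uniform on the unit sphere of $\reals^L$, so that $c_2=2/\pi$. If $\eps=\rho'-\rho>0$, $\gamma,\tau\ge0$ and $\gamma+\tau\le c_L\eps/8$, then
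\[
 \PP_\rho(\kappa\le\gamma)\le\frac{3}{c_L\eps}\,\PP_{\rho'}(\kappa<-\tau),\qquad
 \PP_\rho(\kappa\le\gamma)\,\PP_{\rho'}(\kappa\ge-\tau)\le\exp\Bigl(-\frac{c_L\eps^2}{32\,\theta\rho'}\Bigr).
\]
\end{theorem}

\begin{proof}
Write $Z=-\kappa=\max_{\vh\in\N}\sum_j\psi(s_j,h_j)$, where $\psi(0,t)=-|t|$ and $\psi(\omega,t)=\langle\omega,t\rangle$ for $|\omega|=1$. Put $\zeta=\eps/2$. In place of Lemma \ref{lem:add} we prove that, for convex nondecreasing $\varphi$,
\begin{equation}
 \EE_\rho\,\varphi\bigl((1-\zeta)Z+c_L\zeta\bigr)\le\EE_{\rho'}\varphi(Z).\label{eqn:convex}
\end{equation}
Since $\|\vh\|_1=1$, the argument on the left is the maximum over $\N$ of $\sum_j[(1-\zeta)\psi(s_j,h_j)+c_L\zeta|h_j|]$. We replace these summands by $\psi(s_j',h_j)$, with $\vs'$ an independent pattern of density $\rho'$. As in proofs of contraction inequalities \cite{LT,Maurer}, we do so one coordinate at a time.

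Condition on all summands but the $j$th, and call their sum $v(\vh)$. For $z\in\reals^L$ and $b\in\reals$ define the convex functions
\[
 F(z)=\max_{\vh\in\N}\varphi\bigl(v(\vh)+\langle z,h_j\rangle\bigr),\qquad
 G(b)=\max_{\vh\in\N}\varphi\bigl(v(\vh)-b|h_j|\bigr).
\]
Subtract the same constant from both so that $G(1)=0$. Then $F\ge0$ on the unit ball. With $\bar F=\EE F(\omega)$, we have $G(0)=F(0)\le\bar F$. For a unit vector $e$, the mean of $\omega$ over the hemisphere centred at $e$ is $c_Le$, so $F(c_Le)\le2\bar F$.

Before the replacement, the values for $s_j=\omega$ and for $s_j=0$ are respectively
\[
 \max_{|e|=1}F\bigl((1-\zeta)\omega+\zeta c_Le\bigr)\le(1-\zeta)F(\omega)+2\zeta\bar F,\qquad
 G\bigl(1-(1+c_L)\zeta\bigr)\le2\zeta\bar F.
\]
The expectation is thus at most $(\rho+2\zeta)\bar F=\rho'\bar F$, which is the expectation after the replacement. This proves \eqref{eqn:convex}.

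Take $\varphi(t)=\max(t-\tau,0)$. Since $Z\le1$, we get $(c_L\eps/2-\gamma-\tau)\PP_\rho(\kappa\le\gamma)\le\PP_{\rho'}(\kappa<-\tau)$, and the first bound follows.

For the second, put $r=(\rho+\rho')/2$ and $k=(2\theta)^{-1}\log(\rho'/r)\ge\eps/(4\theta\rho')$. Since $Z(\vs)-Z(\vt)\le2\theta\,\#\{j\mid s_j\ne0,\ s_j\ne t_j\}$, Lemma \ref{lem:product} gives $\EE_re^{kZ}\,\EE_{\rho'}e^{-kZ}\le1$. By \eqref{eqn:convex} for the densities $\rho$ and $r$, the first factor is at least $e^{k(c_L\eps/4-\gamma)}\PP_\rho(\kappa\le\gamma)$. The second factor is at least $e^{-k\tau}\PP_{\rho'}(\kappa\ge-\tau)$. So the product of the probabilities is at most $e^{-kc_L\eps/8}$.
\end{proof}

We do not claim that the constants in Theorem \ref{thm:complex} are optimal.

\section{A pursuit algorithm}

Returning to real atoms, we show that a margin allows the active atoms to be selected one at a time without error. The ingredients are known: first-order methods are effective at sharp minima \cite{RBA}, and fixing one variable after each approximate solution goes back to Tardos \cite{Tardos}. Theorem \ref{thm:main} supplies the margin that these methods need.

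\begin{theorem}\label{thm:pursuit}
Suppose $\x_0$ has $m$ nonzeros and $\kappa(\sign\x_0)\ge\gamma>0$. Given $\A$, $\y=\A\x_0$ and $\gamma$, we can find $\x_0$ exactly after selecting $m$ atoms, using a number of arithmetic operations and comparisons polynomial in $n$ and $1/\gamma$.
\end{theorem}

\begin{proof}
Suppose we know a set $T\subseteq S$, initially empty, and the signs $\vs_T$. By linear algebra, find $\z$ minimizing $\|\z_{T^c}\|_2$ subject to $\A\z=\y$. Put $r=\|\z_{T^c}\|_1/\gamma$. By \eqref{eqn:rank}, $\|\z-\x_0\|_1\le r$. If $r=0$, as happens when $T=S$, we stop with $\z=\x_0$. Otherwise the minimality of $\z$ gives $0<r\le n\mu/\gamma$, where $\mu=\|(\x_0)_{T^c}\|_\infty$.

Let $f(\x)=\vs_T^T\x_T+\|\x_{T^c}\|_1$. Its subgradients have Euclidean norm at most $\sqrt n$, and $f(\x)-f(\x_0)\ge D(\x-\x_0)\ge\gamma\|\x-\x_0\|_1$ on the affine set $\A\x=\y$. Let $k=\lceil3n/\gamma^2\rceil$. Starting at $\z$, take $nk^2$ projected subgradient steps on this set, with step size $t=r/(nk)$. Summing the inequalities
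\[
 \|\x^{(l+1)}-\x_0\|_2^2\le\|\x^{(l)}-\x_0\|_2^2-2t\bigl(f(\x^{(l)})-f(\x_0)\bigr)+t^2n
\]
shows that the iterate $\x$ with least $f$ has $f(\x)-f(\x_0)\le r/k$. Hence $\|\x-\x_0\|_1\le\mu/3$. The largest entry of $\x$ outside $T$ has modulus at least $2\mu/3$, so $\x_0$ is nonzero there and has the same sign. Add this index to $T$ and repeat.
\end{proof}

By \eqref{eqn:case1}, if BP fails with probability $\delta$ at density $\rho'$, this pursuit with $\gamma=\eps/2$ fails with probability at most $24\delta/\eps$ at density $\rho'-\eps$. The bound on its operation count involves neither the entries of $\A$ nor the amplitudes in $\x_0$.

\section{Conclusions}

For typical patterns on an arbitrary atom set, we have strengthened both directions of the equivalence between the Fuchs Condition and $\ell_1$-unique-optimality. After a small reduction in density, an approximate dual vector is enough for uniqueness, and uniqueness brings a margin independent of the matrix. In the real case \eqref{eqn:hyp} gives the exact trade-off between tolerance, margin and density.

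The same methods give a sharp threshold for every dictionary of small coherence, and they restore the necessity of the Fuchs Condition for typical complex signals. They do not locate the threshold, which depends on the atoms. We also leave open whether the width in Corollary \ref{cor:threshold} is optimal as a function of the coherence, as it is as a function of $\theta$.

\end{document}
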